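# Finite-Size Gap Criteria: General Analysis and Dimension-Free Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

A finite-size criterion certifies that a frustration-free Hamiltonian is gapped once the gap of a subsystem of linear size $\ell$ exceeds a threshold. On $\mathbb Z^D$, the known thresholds are either of order $1/\ell$, or of order $1/\ell^2$ with a constant exponential in $D$. Lemm and Xiang asked whether the inverse-square threshold can be obtained with a constant independent of $D$. We treat the subsystem as a minibatch and analyse it through the *expected smoothness* inequality of stochastic optimization. The answer depends on the shape of the subsystem. For a box with rounded corners it is yes: the threshold $55/\ell^2$ holds in every dimension, with prefactor $1/12$. For the full box it is no, as long as the prefactor stays bounded away from zero: the optimal threshold is then of order $\min\{D/\ell^2,1/\ell\}$.

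## 1 Introduction

We consider nearest-neighbour Hamiltonians

$$H=\sum_e h_e,\qquad 0\preceq h_e\preceq I, \tag{1}$$

on the torus $\mathbb Z_L^D$, where each site carries a finite-dimensional spin and $h_e$ acts on the two endpoints of the edge $e$. We write $\operatorname{gap}(X)$ for the smallest nonzero eigenvalue of $X\succeq0$, with $\operatorname{gap}(0)=\infty$. We assume $H\ne0$ and put $\lambda=\operatorname{gap}(H)$. If $H$ is frustration-free, meaning that $\ker H\neq\{0\}$, then $\lambda$ is its spectral gap.

Throughout, $D\ge2$, $\ell\ge2$, $n=\ell+1$ and $L>2\ell$. A *patch* $P$ is a set of edges of the box $\Lambda=\{0,\dots,\ell\}^D$. Its *local gap* is

$$\gamma(P)=\min_{y\in\mathbb Z_L^D}\operatorname{gap}(H_{P+y}),\qquad H_S=\sum_{e\in S}h_e .$$

For the full box we write $\gamma_\ell$. A *finite-size criterion* with prefactor $b>0$ and threshold $t$ is an inequality

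$$\lambda\ \ge\ b\,\big(\gamma(P)-t\big), \tag{2}$$

where $b$ and $t$ depend neither on $H$ nor on $L$.

### 1.1 Background and contributions

**Dependence on the dimension.** Knabe (1988) proved (2) for chains with $t=1/\ell$. Gosset & Mozgunov (2016) introduced weighted subsystems and obtained inverse-square thresholds for $D\le2$, using a modified box when $D=2$. In arbitrary dimension, Lemm (2019) obtained $t=3/\ell$, and Anshu (2020) obtained $t=O(D^46^D/\ell^2)$. The best inverse-square criterion we know of is due to Lemm & Xiang (2022). For the full box and $\ell\ge10$ it has

$$b=(5/6)^D,\qquad t=(6/5)^D\left(5/\ell^2+300/\ell^3\right). \tag{3}$$

Their Remark 2.4(iii) asks whether inverse-square scaling is possible with a dimension-independent constant, as it is for $1/\ell$ scaling. Lemm & Lucia (2025) later treated general graphs embedded in $\mathbb R^D$, with logarithmic corrections and constants that depend on the geometry.

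*Contributions:* We give a *dimension-free inverse-square criterion* (Theorem 4.1). It uses a single patch inside $\Lambda$, and neither $b$ nor $t$ depends on $D$. We also show that balls improve the leading constant in (3) in every dimension $D\ge2$, at the same number of spins (Proposition 4.2).

**The full box.** The criteria of Lemm (2019) and Lemm & Xiang (2022) use all the edges of $\Lambda$. The standard obstruction to improving them is the Heisenberg ferromagnet, which forces only $t\gtrsim\pi^2/(2\ell^2)$, whatever the dimension.

*Contributions:* We reduce the dependence on $D$ in (3) *from exponential to linear*, with $b=1/2$ (Theorem 5.1). We then show that *every criterion for the full box* with $b\le 1$ has $t\ge c_0b\min\{D/\ell^2,1/\ell\}$, where $c_0>0$ is absolute (Corollary 5.3). At a constant prefactor the change of patch is therefore necessary, and Lemm's $1/\ell$ scaling is optimal for $D\ge\ell$. We do not determine the best threshold for the full box when the prefactor is allowed to tend to zero.

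**Arbitrary sampling.** Gower et al. (2019) analyse stochastic gradient descent by giving the terms of a finite sum random weights of mean one. One second-moment inequality, expected smoothness, then covers all minibatch and importance sampling schemes.

*Contributions:* We show that the same inequality turns *any such sampling scheme into a finite-size criterion* (Theorem 3.1). For a large class of schemes on $\mathbb Z^D$, its constants *do not grow with the degree of the lattice* (Theorem 3.3). Choosing the patch becomes a problem of importance sampling.

### 1.2 Stochastic reformulation

**Definition 1.1** (Gower et al., 2019)**.** A random real vector $v=(v_e)$ with law $\mathcal D$ is a *sampling vector* if $\mathbb E[v_e]=1$ for every $e$.

With $H_v=\sum_ev_eh_e$ we have $H=\mathbb E[H_v]$. Below, $v$ will be supported on a random translate of a patch.

## 2 Expected Smoothness

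**Assumption 2.1.** There are constants $\mathcal A,\mathcal L\ge0$ such that

$$\mathbb E\big[H_v^2\big]\ \preceq\ \mathcal A\,H^2+\mathcal L\,H. \tag{4}$$

We then write $(H,\mathcal D)\sim ES(\mathcal A,\mathcal L)$.

For $f(\psi)=\frac12\langle\psi,H\psi\rangle$, inequality (4) reads $\mathbb E\|\nabla f_v\|^2\le\mathcal A\|\nabla f\|^2+2\mathcal Lf$. This is the form of expected smoothness in the proof of Proposition 3.8 of Gower et al. (2019), before $\|\nabla f\|^2$ is estimated. Frustration-freeness corresponds to zero gradient noise.

To verify (4) we use three standard facts. The last was applied to finite-size criteria by Lemm (2019).

$$h_e^2\preceq h_e,\qquad h_eh_f\succeq0\ \text{ if } e\cap f=\emptyset,\qquad \pm(h_eh_f+h_fh_e)\preceq h_e+h_f. \tag{5}$$

Each edge meets $4D-2$ others, so applying the last inequality to every adjacent pair would cost a factor of order $D$. We apply it only to collinear pairs.

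## 3 Gap Analysis

### 3.1 The general criterion

The argument is an averaged form of Lemma 4 of Gosset & Mozgunov (2016). It needs no translation invariance.

**Theorem 3.1.** Let $(H,\mathcal D)\sim ES(\mathcal A,\mathcal L)$. Suppose that $v$ is supported on a random edge set $S$, that $\mathbb P[e\in S]\le p$ for all $e$, and that $\operatorname{gap}(H_S)\ge\gamma>0$ almost surely. Then

$$\gamma\le p\,(\mathcal A\lambda+\mathcal L).$$

*Proof.* Let $H\phi=\lambda\phi$ with $\|\phi\|=1$, and let $Q_S$ be the projector onto the range of $H_S$. This range contains $h_e\phi$ for every $e\in S$. Hence

$$\lambda=\mathbb E\langle\phi,H_v\phi\rangle=\mathbb E\langle Q_S\phi,H_v\phi\rangle .$$

Since $\gamma Q_S\preceq H_S$, we have $\mathbb E\|Q_S\phi\|^2\le p\lambda/\gamma$. By (4), $\mathbb E\|H_v\phi\|^2\le\mathcal A\lambda^2+\mathcal L\lambda$. Cauchy–Schwarz gives $\lambda^2\le(p\lambda/\gamma)(\mathcal A\lambda^2+\mathcal L\lambda)$. ∎

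### 3.2 Choosing $\mathcal D$

**Definition 3.2.** A *profile* is a nonzero function $w:\mathbb Z^D\to[0,\infty)$ that is

- supported in $\{1,\dots,\ell-1\}^D$,
- invariant under permutations of the coordinates and under the reflections $x_a\mapsto\ell-x_a$, and
- nonincreasing in each $|x_a-\ell/2|$.

For $e=\{x,x'\}$ put $w_e=(w(x)+w(x'))/2$. Let $P_w$ be the patch of edges with $w_e>0$, and let $m_w$ be its number of edges in any one direction. With $Y$ uniform on the torus,

$$v_e=\frac{L^D}{\|w\|_1}\,w_{e-Y} \tag{6}$$

is a sampling vector. It is supported on $S=P_w+Y$, and $\mathbb P[e\in S]=m_w/L^D$.

Lemm & Xiang (2022) use weights that factor over the coordinates. We will need profiles that do not.

### 3.3 Bounding $\mathcal A$ and $\mathcal L$

Write $\nabla_aw(x)=w(x+\mathbf e_a)-w(x)$. The next result is proved in Appendix B.

**Theorem 3.3.** For every profile $w$ and every Hamiltonian (1), the sampling vector (6) satisfies (4) with

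$$\mathcal A=L^D\frac{\|w\|_2^2}{\|w\|_1^2},\qquad \mathcal L=L^D\frac{\|\nabla_1w\|_2^2}{2\|w\|_1^2}.$$

The constant $\mathcal L$ contains one partial derivative rather than the sum of all $D$. Theorem 3.1 now gives the following.

**Corollary 3.4.** For every profile $w$, we have $\gamma(P_w)\le A_w\lambda+t_w$, where

$$A_w=\frac{m_w\|w\|_2^2}{\|w\|_1^2}\ge1,\qquad t_w=\frac{m_w\|\nabla_1w\|_2^2}{2\|w\|_1^2}. \tag{7}$$

The same bound holds for $\gamma_\ell$ if $m_w$ is replaced by $n^D$.

For the last statement, take $S$ to be the translate of the full box. The inequality $A_w\ge1$ is Cauchy–Schwarz, since $m_w\ge|\operatorname{supp}w|$.

## 4 Importance Sampling and Dimension-Free Thresholds

### 4.1 Rounded boxes

By (7), a good profile is smooth and also nearly flat on its support. The function

$$\chi(x)=\prod_{a=1}^D\sin(\pi x_a/\ell),\qquad x\in\Lambda,$$

extended by zero, is smooth, but in high dimension it is far from flat. For $0<s<\max\chi$ we therefore use the profile

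$$w_s=\max\{\log(\chi/s),0\}.$$

Its patch $P_s$ consists of the edges with an endpoint at which $\chi>s$. Level sets of products of sines also underlie the "spherical cubes" of Kindler et al. (2008) and Alon & Klartag (2009), which suggested this choice.

**Theorem 4.1.** There is a level $s$, depending only on $D$ and $\ell$, such that every Hamiltonian (1) satisfies

$$\boxed{\ \lambda\ \ge\ \frac1{12}\Big(\gamma(P_s)-\frac{55}{\ell^2}\Big)\ } \tag{8}$$

If all the nested patches $P_s$ are used, then

$$\min_s\gamma(P_s)\le\Big(1+\frac2\ell\Big)\Big(2\lambda+\frac{2\pi^2}{\ell^2}\Big). \tag{9}$$

*Proof.* Let $Z=\|\chi\|_2^2$ and $\mu=1-\cos(\pi/\ell)\le\pi^2/(2\ell^2)$, so that $\frac12\|\nabla_1\chi\|_2^2=\mu Z$. We average over $s$ with the measure $d\nu=2s\,ds$, and write $m_s,A_s,t_s$ for the quantities attached to $w_s$.

For $z>0$, both $\int_0^z\log(z/s)\,d\nu$ and $\int_0^z\log^2(z/s)\,d\nu$ equal $z^2/2$. Thus

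$$\int\|w_s\|_1\,d\nu=\int\|w_s\|_2^2\,d\nu=Z/2 .$$

The curve $z\mapsto\max\{\log(z/\cdot),0\}$ in $L^2(\nu)$ has derivative $\mathbf 1_{(0,z)}/z$, which has norm one. So the curve is $1$-Lipschitz, and

$$\int\tfrac12\|\nabla_1w_s\|_2^2\,d\nu\le\mu Z .$$

The sequence $z_j=\sin^2(\pi j/\ell)$, $0\le j\le\ell$, is unimodal with sum $\ell/2$. Hence $\sum_j\max\{z_j,z_{j+1}\}\le\ell/2+1$, and

$$\int m_s\,d\nu=\sum_x\max\{\chi(x),\chi(x+\mathbf e_1)\}^2\le(1+2/\ell)Z .$$

Fix $\kappa>0$. By (7), Cauchy–Schwarz and the last three displays,

$$\int\|w_s\|_1\sqrt{\kappa A_s+t_s}\;d\nu=\int\sqrt{m_s\big(\kappa\|w_s\|_2^2+\tfrac12\|\nabla_1w_s\|_2^2\big)}\;d\nu\le Z\sqrt{(1+2/\ell)(\kappa/2+\mu)} .$$

Since $\int\|w_s\|_1\,d\nu=Z/2$, some level $s$ satisfies

$$\kappa A_s+t_s\le(1+2/\ell)(2\kappa+4\mu). \tag{10}$$

Taking $\kappa=\lambda$ and applying Corollary 3.4 gives (9).

For (8), take $\kappa=\mu$, which does not depend on $H$. Then (10) gives $\mu A_s+t_s\le12\mu$. Since $A_s\ge1$, we obtain $A_s\le12$ and $t_s\le11\mu<55/\ell^2$. ∎

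The order $\ell^{-2}$ is optimal for every patch in $\Lambda$. To see this, put the spin-$\frac12$ Heisenberg ferromagnet on the edges of one direction and set the other terms to zero. An open chain of $k$ spins has gap $1-\cos(\pi/k)$, and the periodic chain is gapless (Gosset & Mozgunov, 2016). So $\gamma(P)\ge1-\cos(\pi/n)$, while $\lambda\to0$ as $L\to\infty$.

### 4.2 Balls

The cost of checking a criterion depends on the number $N$ of spins in the patch. For a box, $\ell^{-2}\sim N^{-2/D}$. Let $\omega_D$ be the volume of the Euclidean unit ball.

**Proposition 4.2.** Let $R$ be a positive integer, $\ell=2R$, and $w(x)=\max\{R^2-|x-x_0|^2,0\}$, where $x_0$ is the centre of $\Lambda$. For fixed $D$ and $R\to\infty$, the patch $P_w$ satisfies (2) with

$$b\to\frac{D+4}{2(D+2)},\qquad t\le(1+o(1))\frac{K_D}{N^{2/D}},\qquad K_D=\frac{D+2}{2}\,\omega_D^{2/D}<\pi e .$$

*Proof.* On the support of $w$ we have $2w(x)-w(x+\mathbf e_1)-w(x-\mathbf e_1)\le2$. Summation by parts gives $\|\nabla_1w\|_2^2\le2\|w\|_1$, so $t_w\le m_w/\|w\|_1$. Riemann sums give

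$$m_w\sim N\sim\omega_DR^D,\qquad \|w\|_1\sim\frac{2NR^2}{D+2},\qquad\|w\|_2^2\sim\frac{8NR^4}{(D+2)(D+4)}.$$

Substitute these in (7). Finally, with $k=D/2$ we have $K_D=\pi(k+1)\Gamma(k+1)^{-1/k}$, and $\Gamma(k+1)>((k+1)/e)^k$. ∎

The leading constants in front of $N^{-2/D}$ compare as follows.

| $D$ | 2 | 3 | 4 | 10 | $\to\infty$ |
|---|---|---|---|---|---|
| Boxes, from (3) | 7.20 | 8.64 | 10.37 | 30.96 | $\infty$ |
| Balls | 6.28 | 6.50 | 6.66 | 7.24 | 8.54 |

## 5 Optimal Threshold for the Full Box

From now on,

$$\tau=\min\{D/\ell^2,\ 1/\ell\}\le\tfrac12 .$$

### 5.1 Upper bound

**Theorem 5.1.** Every Hamiltonian (1) satisfies $\lambda\ge\frac12(\gamma_\ell-17\tau)$.

*Proof.* Suppose first that $\ell\ge4D$, so that $\tau=D/\ell^2$. Put $r=\lfloor\ell/(4D)\rfloor\ge\ell/(8D)$ and take

$$w(x)=\prod_a\min\{1,\ x_a/r,\ (\ell-x_a)/r\},\qquad x\in\Lambda.$$

Each factor has sum $\ell-r\ge7\ell/8$. Its squares sum to at most $\ell-r$, and its squared differences sum to $2/r$. Corollary 3.4 gives

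$$\gamma_\ell\le\Big(\frac n{\ell-r}\Big)^D\Big(\lambda+\frac1{r(\ell-r)}\Big)\le e^{4/7}\Big(\lambda+\frac{64D}{7\ell^2}\Big)\le2\lambda+17\tau,$$

where we used $(r+1)/(\ell-r)\le4/(7D)$.

If $\ell<4D$, then $2/\ell\le8\tau$ and the claim follows from Lemma A.1. ∎

### 5.2 Lower bound

Call a model *uniform* if one fixed projector $h$ acts on every oriented edge $(x,x+\mathbf e_a)$, and the resulting Hamiltonian is frustration-free on every torus. This is the class considered by Lemm & Xiang (2022).

**Theorem 5.2.** There is an absolute constant $c\in(0,1]$ with the following property. For all $D,\ell\ge2$ and $0<g\le\tau$, there is a uniform model such that

$$\gamma_\ell\ge cg,\qquad\text{and}\qquad \lambda\le54g^2/\tau\ \text{ whenever } D \text{ divides } L .$$

The model, constructed in Appendix C, has a field that diffuses quickly, leaks at rate $g$, and is coupled to a reservoir. On the torus the reservoir has capacity $\tau/g$ per site, which slows the leak to $g^2/\tau$. In a high-dimensional box almost every site is close to a face, and there the capacity is bounded.

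**Corollary 5.3.** Fix $D$ and $\ell$. Suppose that $0<b\le1$, and that $\lambda\ge b(\gamma_\ell-t)$ holds for all uniform models and all sufficiently large $L$. Then

$$t\ \ge\ \frac{c^2}{216}\,b\,\min\{D/\ell^2,\ 1/\ell\}.$$

*Proof.* Theorem 5.2 gives $t\ge cg-54g^2/(b\tau)$. Take $g=bc\tau/108$. ∎

# Appendix

## A Elementary Results

The first lemma is essentially the criterion of Lemm (2019), and is included for completeness.

**Lemma A.1.** Every Hamiltonian (1) satisfies $\gamma_\ell\le\lambda+2/\ell$.

*Proof.* Let $q=\ell/n$. The number of translates of $\Lambda$ containing both $e$ and $f$, divided by $n^D$, is

- $q$ if $e=f$,
- $q^2$ for adjacent perpendicular edges,
- $q^2-(1-q)^2$ for adjacent collinear edges, and
- at most $q^2$ for disjoint edges.

Let $S$ be the edge set of a uniformly random translate. Put $p=qn^D/L^D$ and $v=\mathbf 1_S/p$. By (5), inequality (4) holds with $p\mathcal A=q$ and

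$$p\mathcal L=(1-q)+\frac{2(1-q)^2}{q}=\frac{\ell+2}{\ell(\ell+1)}\le\frac2\ell .$$

Apply Theorem 3.1. ∎

For the next two lemmas, put $d(j)=\min\{j+1,\ell+1-j\}$ and $V(x)=\sum_ad(x_a)^{-2}$. For $f:\Lambda\to\mathbb C$, let $\|\nabla f\|^2=\langle f,\Delta f\rangle$ be the sum of $|f(x)-f(y)|^2$ over the edges of $\Lambda$. Degrees are taken in $\Lambda$. The letter $C$ denotes absolute constants.

**Lemma A.2.** We have $\displaystyle\|\nabla f\|^2+\sum_x(2D-\deg x)|f(x)|^2\ge\tfrac14\langle f,Vf\rangle$.

*Proof.* The left side is the Dirichlet energy of $f$ extended by zero. On each half of each coordinate line, apply Hardy's inequality $\sum_{k=1}^K|f_k|^2/k^2\le4\sum_{k=1}^K|f_k-f_{k-1}|^2$, where $f_0=0$. The halves use disjoint edges. ∎

**Lemma A.3.** For every $g>0$,

$$\big\langle f,(g+V/D)^{-1}f\big\rangle\le\frac C\tau\Big(\|f\|^2+\frac{\|\nabla f\|^2}g\Big).$$

*Proof.* Write $f=f_0+f_1$, where $f_0$ is the component in the spectral subspace $\Delta\le D/(4n^2)$. It suffices to bound the form on the two components separately. Note that $n$ and $n^2/D$ are both at most $C/\tau$. For $f_1$, the form is at most

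$$\|f_1\|^2/g\le4n^2\|\nabla f\|^2/(Dg).$$

For $f_0$ we start in one dimension, with the path Laplacian $\Delta_1$. Fix $s>0$, let $\beta(j)=1-e^{-s/d(j)^2}$, and let $\bar\beta$ be its mean. Every function $\varphi$ on the path satisfies $|\varphi(j)|^2\le2|\varphi(k)|^2+2n\|\nabla\varphi\|^2$. Multiplying by $\beta(k)/n$ and summing over $j$ and $k$ gives $\bar\beta I\preceq2\beta+2\bar\beta n^2\Delta_1$. Hence

$$0\preceq I-\beta\preceq I-\bar\beta\big(\tfrac12-n^2\Delta_1\big)\preceq\exp\!\big(-\bar\beta(\tfrac12-n^2\Delta_1)\big).$$

Taking $D$-th tensor powers gives $e^{-sV}\preceq\exp(-\bar\beta(D/2-n^2\Delta))$. Therefore

$$\langle f_0,e^{-sV}f_0\rangle\le e^{-D\bar\beta/4}\|f_0\|^2 .$$

For $s\le1$, the site $j=0$ gives $\bar\beta\ge s/(2n)$. For $1\le s\le n^2$, the first $\lfloor\sqrt s\rfloor$ sites give $\bar\beta\ge\sqrt s/(4n)$. For $s>n^2$ we use $V\ge D/n^2$ directly. In all three cases,

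$$\langle f_0,e^{-sV}f_0\rangle\le\exp\Big(-\frac{D\min\{s,\sqrt s\}}{16n}\Big)\|f_0\|^2 .$$

Integrating over $s$ yields $D\langle f_0,V^{-1}f_0\rangle\le(16n+512n^2/D)\|f_0\|^2$. Since $(g+V/D)^{-1}\le D/V$, this completes the proof. ∎

## B Proof of Theorem 3.3

Let $\Phi(r)=\sum_xw(x)w(x+r)$. On any coordinate line, $w$ is a nonnegative combination of indicators of intervals centred at $\ell/2$. The overlap of two such intervals is an even function of their relative shift, and is nonincreasing in its absolute value. So $\Phi$ is even in each $r_a$ and nonincreasing in each $|r_a|$. It is also invariant under permutations. Because $L>2\ell$, the autocorrelation on the torus equals $\Phi$ at the representative with all $|r_a|\le L/2$.

Write $\Phi_0,\Phi_1,\Phi_2,\Phi_{11}$ for the values at $0,\mathbf e_1,2\mathbf e_1,\mathbf e_1+\mathbf e_2$. Then $\Phi(r)\le\Phi_1$ for $r\ne0$. Put

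$$\delta=\Phi_0-\Phi_1=\tfrac12\|\nabla_1w\|_2^2,\qquad G_{ef}=\sum_yw_{e-y}w_{f-y}=\frac14\sum_{x\in e,\,z\in f}\Phi(x-z).$$

We must show that

$$\sum_{e,f}G_{ef}h_eh_f\preceq\Phi_0H^2+\delta H. \tag{11}$$

For equal, adjacent collinear and adjacent perpendicular edges, $G_{ef}$ takes the respective values

$$k_0=\frac{\Phi_0+\Phi_1}2,\qquad k_1=\frac{\Phi_0+2\Phi_1+\Phi_2}4,\qquad k_\perp=\frac{\Phi_0+2\Phi_1+\Phi_{11}}4 .$$

For disjoint edges $G_{ef}\le\Phi_1$. For disjoint edges on the same line we also have $G_{ef}\le(3\Phi_1+\Phi_2)/4\le k_1$. Finally,

$$0\le\|\nabla_1\nabla_2w\|_2^2=4(\Phi_0-2\Phi_1+\Phi_{11})=16(k_\perp-\Phi_1),$$

so $\Phi_1\le k_\perp\le\Phi_0$.

Subtract $k_\perp H^2$ from the left side of (11). Adjacent perpendicular pairs cancel exactly. Disjoint pairs on different lines have nonpositive coefficients, and can be dropped by (5). It remains to prove, for each coordinate line $\Gamma$, that

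$$T_\Gamma:=\sum_{e,f\in\Gamma}(G_{ef}-k_\perp)h_eh_f\preceq\delta H_\Gamma .$$

**Case $k_1\le k_\perp$.** Adding $(k_\perp-k_1)H_\Gamma^2\succeq0$ and using (5) gives

$$T_\Gamma\preceq\sum_{e,f\in\Gamma}(G_{ef}-k_1)h_eh_f\preceq(k_0-k_1)H_\Gamma .$$

Here $k_0-k_1=\frac18\|w(\cdot+2\mathbf e_1)-w\|_2^2\le\delta$.

**Case $k_1>k_\perp$.** Dropping disjoint pairs and using (5) gives

$$T_\Gamma\preceq\big[(k_0-k_\perp)+2(k_1-k_\perp)\big]H_\Gamma .$$

Since $k_\perp\ge\Phi_1\ge\Phi_2$, we have $k_0-k_\perp\le\delta/2$ and $k_1-k_\perp\le\delta/4$. ∎

## C Proof of Theorem 5.2

We construct a one-particle model, bound its gaps, and then realise it with spins.

### C.1 A one-particle model

Each site has $2D$ *ports*. An oriented edge $e=(x,y)$ of *colour* $a\in\{1,\dots,D\}$ uses port $i=a$ at $x$ and port $j=D+a$ at $y$. A colouring is *proper* if no site has a port used twice. Colouring the edges by their direction is proper. We also allow arbitrary signs $u_e\in\{\pm1\}$.

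A vector $\psi$ assigns to each site a triple $(\zeta(x),\rho(x),\eta(x))\in\mathbb C^{2D}\oplus\mathbb C\oplus\mathbb C$. Let

$$M=I-(1-\sqrt g)\frac{\mathbf 1\mathbf 1^\top}{2D},\qquad\epsilon_i=\frac i{2D}\sqrt{g/D}.$$

With each edge we associate four linear functionals:

$$\begin{aligned}
R_{1,e}&=(M\zeta(x))_i+u_e(M\zeta(y))_j+\sqrt{\tau/(2D)}\,\big(\rho(x)+u_e\rho(y)\big),\\
R_{2,e}&=\rho(x)-u_e\rho(y),\\
R_{3,e}&=\eta(x)+\epsilon_i\rho(x),\\
R_{4,e}&=u_e\big(\eta(y)+\epsilon_j\rho(y)\big).
\end{aligned}$$

Let $\mathcal E(\psi)=\sum_{k,e}|R_{k,e}|^2$. Let $\Pi_e$ be the projector onto the span of the four functionals of $e$, viewed as vectors, and let $K=\sum_e\Pi_e$.

In the order $R_2,R_3,R_4,R_1$, each functional is at distance at least $1$ from the span of the preceding ones. So their Gram matrix has determinant at least $1$. Its trace is at most $9$, so its eigenvalues lie in $[1/27,9]$. Thus

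$$\tfrac19\mathcal E(\psi)\le\langle\psi,K\psi\rangle\le27\,\mathcal E(\psi). \tag{12}$$

**Lemma C.1.** On $\Lambda$, for every proper colouring and all signs, $\operatorname{gap}(K)\ge g/C$.

*Proof.* By (12), it suffices to show that $\operatorname{dist}(\psi,\ker K)^2\le C\mathcal E(\psi)/g$.

*The fields $\rho$ and $\eta$.* Each site uses a set $U$ of at least $D$ distinct ports. If $\bar\epsilon$ is the mean of $\epsilon_i$ over $U$, then

$$\sum_{i\in U}|\eta+\epsilon_i\rho|^2=|U|\,|\eta+\bar\epsilon\rho|^2+|\rho|^2\sum_{i\in U}(\epsilon_i-\bar\epsilon)^2 .$$

The last sum is at least $\frac g{4D^3}\cdot\frac{D^3-D}{12}\ge g/64$. Since $\bar\epsilon^2\le g$, we obtain

$$\|\eta\|^2+g\|\rho\|^2\le C\mathcal E(\psi). \tag{13}$$

*The field $\zeta$.* For an edge function $z$, let $Jz$ have the value $z_e$ in port $i$ at $x$, the value $u_ez_e$ in port $j$ at $y$, and zero in unused ports. Since the colouring is proper, $J^*J=2I$. Put

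$$(Bz)(x)=\frac{\mathbf 1^\top(Jz)(x)}{\sqrt{2D}},\qquad F=J^*M,$$

where $M$ acts at each site. Then $\|B\|^2\le2$, and

$$R_1=F\zeta+\sqrt\tau B^*\rho,\qquad FF^*=2I-(1-g)B^*B\succeq2gI .$$

For $f:\Lambda\to\mathbb C$, Lemma A.2 applied to $|f|$ gives

$$\langle f,(2I-BB^*)f\rangle=\frac1{2D}\Big[\sum_e|f(x)-u_ef(y)|^2+2\sum_x(2D-\deg x)|f(x)|^2\Big]\ge\frac{\langle f,Vf\rangle}{8D}.$$

Using $g\le\frac12$, it follows that

$$B(FF^*)^{-1}B^*=BB^*\big(2gI+(1-g)(2I-BB^*)\big)^{-1}\preceq32\,(g+V/D)^{-1}. \tag{14}$$

Define $\zeta'=F^*(FF^*)^{-1}(R_1-\sqrt\tau B^*\rho)$. Then $F\zeta'=F\zeta$, so $\psi-(\zeta',\rho,\eta)\in\ker K$. Apply (14) and then Lemma A.3 to $|\rho|$, noting that $\|\nabla|\rho|\|\le\|R_2\|$. This gives

$$\|\zeta'\|^2\le\frac{\|R_1\|^2}g+64\tau\big\langle\rho,(g+V/D)^{-1}\rho\big\rangle\le\frac{\|R_1\|^2}g+C\Big(\|\rho\|^2+\frac{\|R_2\|^2}g\Big).$$

Together with (13), this shows that $\|(\zeta',\rho,\eta)\|^2\le C\mathcal E(\psi)/g$. ∎

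**Lemma C.2.** On the torus, with edges coloured by direction and all $u_e=1$, we have $\operatorname{gap}(K)\le54g^2/\tau$.

*Proof.* Take the constant vector $\psi$ with $\zeta=\mathbf 1/\sqrt{2D}$, $\rho=-\sqrt{g/\tau}$ and $\eta=0$. Then $R_1=R_2=0$. Per site, $\mathcal E(\psi)$ is at most $2g^2/\tau$ and $\|\psi\|^2$ is at least $1$.

Inequality (13) also holds on the torus. So every vector in $\ker K$ has $\rho=\eta=0$ and $F\zeta=0$. The $\zeta$-component of $\psi$ is a multiple of $F^*\mathbf 1$, and hence $\psi\perp\ker K$. Apply (12). ∎

### C.2 From one particle to spins

We second-quantize the model and remove the fermionic signs with auxiliary Majorana operators, as in Verstraete & Cirac (2005) and Kitaev (2006).

Give each site a fermionic Fock space $\mathcal F$ with $3D+2$ modes. The first $2D+2$ modes, $c_{x,\alpha}$, correspond to the components of $\psi(x)$. The other $D$ modes supply one Majorana operator $\theta_{x,i}$ for each port.

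For an edge of colour $a$, take the quadratic operator $\sum_{\alpha,\beta}(\Pi_e)_{\alpha\beta}c_\alpha^*c_\beta$, with $u_e=1$ and the sum over the modes of both endpoints. Multiply each term that hops between $x$ and $y$ by $\hat u_e=\mathrm i\,\theta_{x,i}\theta_{y,j}$. Every monomial is now even at each of the two sites. The result is therefore a fixed operator on the ordinary tensor product $\mathcal F\otimes\mathcal F$. Let $h^{(a)}$ be the projector onto its range.

**Lemma C.3.** For a proper colouring $e\mapsto a(e)$ of the box or the torus,

$$\operatorname{gap}\Big(\sum_eh_e^{(a(e))}\Big)=\min_u\operatorname{gap}(K).$$

*Proof.* The $\hat u_e$ are built from disjoint pairs of Majorana operators. They are commuting involutions, they commute with all $c_{x,\alpha}$, and every sign pattern $u$ occurs as a joint eigenvalue.

Fix $u$ and a number $k$ of $c$-particles. Up to multiplicity, the Hamiltonian in this sector is the restriction to antisymmetric tensors of

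$$T_k=\sum_e\big[I-(I-\Pi_e)^{\otimes k}\big].$$

We argue as for Gaussian Gibbs samplers (Amit, 1996). In each tensor factor, $T_k$ commutes with the projector onto $\ker K$ and dominates the copy of $K$ acting on that factor. So $T_k$ vanishes on $(\ker K)^{\otimes k}$ and is at least $\operatorname{gap}(K)$ on the orthogonal complement. Since $T_1=K$, the claim follows. ∎

### C.3 One projector for all directions

Take the site space

$$\mathbb C|\mathrm{blank}\rangle\ \oplus\ \big(\mathbb C^{\mathbb Z_D}\otimes\mathcal F\otimes(\mathbb C^2)^{\otimes2D}\big).$$

A nonblank site carries a label in $\mathbb Z_D$, a copy of $\mathcal F$, and one qubit for each port.

Let $h$ be zero if both sites are blank, and the identity if exactly one is blank. If the two sites have labels $z$ and $z'$, give the edge the colour $a\equiv z'-z\pmod D$ and put

$$h=I-(I-h^{(a)})\otimes\Omega,$$

where $\Omega$ projects the qubits in the two ports of the edge onto a fixed Bell state. This defines a projector. The all-blank state has zero energy, so the model is uniform.

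The blanks and labels are conserved. There are four kinds of sector.

1. If all sites are blank, the Hamiltonian is zero.
2. If some but not all sites are blank, the energy is at least $1$.
3. If the labels give an improper colouring, two Bell projectors $\Omega,\Omega'$ share exactly one qubit. Then $\|\Omega\Omega'\|=\frac12$, so $\Omega+\Omega'\preceq\frac32I$. Since $h\succeq I-\Omega$, the energy is at least $\frac12$.
4. If the colouring is proper, the Bell projectors commute with every term. The energy is at least $1$ unless all of them equal $1$. In that case the Hamiltonian is the one in Lemma C.3, up to multiplicity.

Lemmas C.1 and C.3 now give $\gamma_\ell\ge\min\{\frac12,g/C\}\ge cg$.

If $D$ divides $L$, the labels $z(x)=\sum_aax_a\bmod D$ are well defined on the torus and colour the edges by direction. Lemmas C.2 and C.3 then give $\lambda\le54g^2/\tau$. ∎
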